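# SOLVING THE ROBUST BELLMAN EQUATION OF REJECT INFERENCE, UNIFORMLY IN THE DISCOUNT FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In distributionally robust reject inference, labels are revealed only upon acceptance, and an adversary draws each success probability from a Kullback–Leibler ball around the posterior mean. The optimal policy has so far been described only through an implicit Bellman recursion. We determine its acceptance boundary. With $\sigma$ successes in $\nu$ observations, it is optimal to accept when $\sigma>m\nu-\kappa_0-\kappa_1/\nu+O(\nu^{-2})$. The constants $m,\kappa_0,\kappa_1$ are explicit, and the remainder is uniform over all discount factors. Dropping the remainder gives a rule with worst-case loss $O(\nu^{-3})$. For almost every ambiguity radius, this rule is exactly optimal outside finitely many states. We also determine the robust value up to an additive constant and find the sharp logarithmic rate of the truncation error, again uniformly in the discount factor.

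## 1 INTRODUCTION

A lender learns whether an applicant repays only by granting the loan. Each acceptance therefore earns a reward and also buys information. When repayment probabilities can shift, the lender must decide how much that information is still worth.

Wei (2020; 2021) analyzed this problem without shifts and proved that a threshold policy is optimal. Anonymous (2026) introduced the robust version, called DRRI, in which an adversary perturbs the posterior mean within a Kullback–Leibler (KL) ball. Theorem 1 of that paper characterizes the value in each covariate state by a recursion. Its worst-case probability depends on the unknown continuation values through a case distinction and a Lagrange multiplier. The theorem does not locate the acceptance region, and the accompanying error bounds diverge as the discount factor tends to one.

In this paper, we strengthen that characterization to an explicit one. The adversary always chooses the lowest available probability, which pushes the posterior mean downward. This drift limits the value of exploration even for an arbitrarily patient lender. We use it to compute the acceptance boundary to within $O(\nu^{-2})$ successes and the value to within $O(1)$, with constants that do not depend on the discount factor. These results also cover $\chi^2$ and Wasserstein balls.

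## 2 Robust Acceptance Decisions under Selective Labels

### 2.1 Decisions and Belief Updates

We use the model of Anonymous (2026). Covariates $X_0,X_1,\ldots$ are i.i.d. on a finite set $\mathcal X$, with probabilities $p_0(x)>0$. A decision $A_t\in\{0,1\}$ earns $A_t(Y_t-c)$, where $c\in(0,1)$ and the outcome $Y_t\in\{0,1\}$ is seen only if $A_t=1$.

Each $x$ carries a Beta belief with success count $\sigma_t(x)$, total count $\nu_t(x)>0$, and mean $\mu_t(x)=\sigma_t(x)/\nu_t(x)$. The counts include the prior. For a function $U$ of the belief, its expectation after one Bernoulli$(q)$ observation is

$$P_qU(\mu,\nu)=q\,U\Big(\frac{\mu\nu+1}{\nu+1},\nu+1\Big)+(1-q)\,U\Big(\frac{\mu\nu}{\nu+1},\nu+1\Big).$$

The adversary selects success probabilities $q_t(x)\in\mathcal U(\mu_t(x))$. Both players may use the whole history, and the policy may randomize. For $\gamma\in(0,1)$, the robust value of a policy is

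$$\mathcal V^\Pi=\inf_{(q_t)}\mathbb E\sum_{t\ge0}\gamma^tA_t(Y_t-c).\tag{1}$$

The effective discount factor of state $x$ is $\bar\gamma(x)=\gamma p_0(x)/(1-\gamma+\gamma p_0(x))$.

### 2.2 The Lower Envelope of the Ambiguity Set

The KL ball of radius $\eta>0$ is $\mathcal U(\mu)=\{q:D(q,\mu)\le\eta\}$, where $D(q,\mu)=q\log\frac q\mu+(1-q)\log\frac{1-q}{1-\mu}$. Unless the KL ball is named, we assume only the following.

**Condition (E).** The set $\mathcal U(\mu)\subseteq[0,1]$ has a smallest element $\ell(\mu)\le\mu$. The function $\ell$ is continuous and convex on $[0,1]$, and is $C^3$ on $\{\mu\in(0,1):\ell(\mu)>0\}$. There is $m\in(c,1)$ with $\ell(m)=c$.

It follows that $\ell(0)=0$ and that $\ell$ is nondecreasing. We write

$$d=m-c,\quad v=c(1-c),\quad w=m(1-m),\quad \ell_1=\ell'(m)>0,\quad \ell_2=\ell''(m).$$

Appendix B.1 verifies (E) for the KL ball. In that case $m$ is the root of $D(c,m)=\eta$ in $(c,1)$. With $\lambda=\log\frac{m(1-c)}{c(1-m)}$,

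$$\ell_1=\frac d{w\lambda},\qquad \ell_2=\frac1\lambda\Big(\frac{\ell_1^2}v-\frac{2\ell_1}w+\frac c{m^2}+\frac{1-c}{(1-m)^2}\Big).\tag{2}$$

Condition (E) also holds for the $\chi^2$ ball, where $\ell(\mu)=(\mu-\sqrt{\eta\mu(1-\mu)})^+$. It holds for the Wasserstein ball of radius $\eta<1-c$, where $\ell(\mu)=(\mu-\eta)^+$.

## 3 Solving the Robust Dynamic Program

### 3.1 Explicit Bellman Characterization

For $\beta\in(0,1)$, let $V$ be the unique bounded solution of the contraction equation

$$V=\max\{Q,0\},\qquad Q(\mu,\nu)=\ell(\mu)-c+\beta P_{\ell(\mu)}V(\mu,\nu).\tag{3}$$

We write $V_x$ for the solution with $\beta=\bar\gamma(x)$.

The boundary is expressed through the random walk $S_n=Y_1+\dots+Y_n-mn$, where the $Y_i$ are i.i.d. Bernoulli$(c)$. Put $M_n=\max_{0\le t\le n}S_t$ and

$$K_j=\sum_{n\ge1}\frac{\beta^n}n\mathbb E[(S_n^+)^j],\qquad L=\sum_{n\ge1}\beta^n\mathbb E[S_n^+],\qquad J=\sum_{n\ge1}\beta^n\mathbb E[(M_n-K_1)S_n^+].$$

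Hoeffding's inequality gives $\mathbb P(S_n>0)\le e^{-2d^2n}$. These series therefore converge geometrically and are bounded uniformly in $\beta$. Define

$$\kappa_0=K_1,\qquad \kappa_1=\frac{\ell_2}{2\ell_1}K_2-L+\frac{\ell_1}{2v}\big[K_3-(1-2c)K_2-wL+2dJ\big].\tag{4}$$

The value is expressed through a deterministic belief path started at $(\mu,\nu)$:

$$h(\mu)=\int_m^\mu\frac{du}{u-\ell(u)},\qquad \bar\mu_t=h^{-1}\big(h(\mu)-\log(1+t/\nu)\big).\tag{5}$$

**Theorem 1 (Explicit Robust Bellman Characterization).** *Assume (E).*

**(i) Saddle point.** *The adversary $q_t(x)=\ell(\mu_t(x))$ and the policy $\Pi^*(x;\mu,\nu)=\mathbf 1\{V_x(\mu,\nu)>0\}$ form a saddle point of the game (1). Its value is $\gamma^{-1}\sum_x\bar\gamma(x)V_x(\mu_0(x),\nu_0(x))$.*

**(ii) Threshold.** *The function $V(\cdot,\nu)$ is nondecreasing and convex. There is $b_\nu\ge0$ such that*

$$V(\sigma/\nu,\nu)>0\iff\sigma>m\nu-b_\nu .$$

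*The cutoff $m-b_\nu/\nu$ does not decrease when $\nu$ increases by one.*

**(iii) Boundary.** *There is a constant $C$, depending only on $c$ and $\ell$, such that*

$$\Big|b_\nu-\kappa_0-\frac{\kappa_1}\nu\Big|\le\frac C{\nu^2}\qquad\text{for all }\nu\ge1\text{ and all }\beta\in(0,1).$$

**(iv) Value.** *For each $\mu^\circ\in(m,1)$ there are $C$ and $\nu_*$, independent of $\beta$, such that*

$$\Big|V(\mu,\nu)-\sum_{t\ge0}\beta^t\big(\ell(\bar\mu_t)-c\big)^+\Big|\le C\qquad\text{for }0<\mu\le\mu^\circ,\ \nu\ge\nu_*.$$

*In particular, for $m\le\mu\le\mu^\circ$,*

$$\lim_{\beta\uparrow1}V(\mu,\nu)=\nu\big[(m-c)e^{h(\mu)}-(\mu-c)\big]+O(1).$$

Part (i), applied with a single covariate, identifies $V_x$ with the value function in Theorem 1 of Anonymous (2026). That theorem branches on the sign of $\mathcal D=\beta(V^--V^+)-1$, where $V^+$ and $V^-$ are the values after a success and a failure. (This is the definition in its proof and algorithm; its statement interchanges the two values.) Monotonicity gives $\mathcal D\le-1$, so the branches $\mathcal D=0$ and $\mathcal D>0$ never occur.

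Parts (iii) and (iv) are the main new assertions. A myopic robust lender accepts when $\sigma>m\nu$, so $b_\nu$ is the shortfall in successes that is tolerated for the sake of exploration. By (iii), this allowance is bounded over all counts and discount factors. Kingman's (1962) inequality bounds its limit:

$$\kappa_0\le\mathbb E\sup_nS_n\le \frac{v}{2d}.$$

At the DRRI simulation parameters $c=0.65$ and $\eta=0.01$, this gives $\kappa_0<1.75$. Without ambiguity there is no such bound, since every $\mu>0$ is accepted once $\beta$ is close enough to one (cf. Kelly, 1981).

Part (iv) shows that the value also stays bounded as $\beta\uparrow1$. In contrast, the terminal surrogate $(\ell(\mu)-c)^+/(1-\beta)$ used by DRRI diverges for every $\mu>m$.

### 3.2 An Acceptance Rule without Backward Recursion

Let $\widetilde\Pi$ accept in state $x$ exactly when

$$\sigma>m\nu-\kappa_0-\kappa_1/\nu,$$

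where $\kappa_0,\kappa_1$ are evaluated at $\beta=\bar\gamma(x)$. This rule needs no value table.

**Proposition 2 (Guarantees for the explicit rule).**

*(a) Under (E), there are $C$ and $\nu_*$, depending only on $c$ and $\ell$, such that whenever all $\nu_0(x)\ge\nu_*$,*

$$0\le\mathcal V^{\Pi^*}-\mathcal V^{\widetilde\Pi}\le C\sum_x\frac{\bar\gamma(x)}\gamma\,\nu_0(x)^{-3}.$$

*(b) Fix $c$, $\gamma$, $p_0$ and any Beta priors. For Lebesgue-almost every KL radius $\eta>0$, the policies $\widetilde\Pi$ and $\Pi^*$ agree at all but finitely many reachable states $(x,\sigma,\nu)$.*

In (a), the rule is evaluated against its own worst-case adversary.

### 3.3 Sharp Truncation Guarantee

For small counts one may still run the recursion. Let $V^{(n)}$ be the result of $n$ backward steps of (3) from the terminal value zero. The contraction argument in Proposition 2 of Anonymous (2026) bounds the error by $(1-c)\beta^n/(1-\beta)$. The next result gives the true rate.

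**Proposition 3 (Truncation error).** *For the KL ball, $h(1)<\infty$. Put $\theta=e^{-h(1)}$, and fix $\mu\in(m,1)$ and $\nu>0$. As $n\to\infty$, uniformly in $\beta\in(0,1)$,*

$$V(\mu,\nu)-V^{(n)}(\mu,\nu)=\beta^n\exp\Big(-(\eta\theta+o(1))\frac n{\log n}\Big).$$

Thus $(1+o(1))(\eta\theta)^{-1}\log(1/\varepsilon)\log\log(1/\varepsilon)$ backward steps are necessary and sufficient for accuracy $\varepsilon$ at all discount factors simultaneously.

## 4 Limitations and Conclusion

The robust acceptance boundary is a straight line with an explicit $1/\nu$ correction, up to an $O(\nu^{-2})$ error that is uniform in the discount factor. The adversary's downward drift makes this uniformity possible.

The error constants have not been evaluated numerically, and we claim no uniformity as $\eta\downarrow0$. The explicit rule may be inaccurate at small counts. Proposition 2(b) does not identify the exceptional radii or states. Delayed outcomes and beliefs shared across covariates are not covered.

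## A Related Work

### A.1 Selective Labels and Bayesian Bandits

Wei (2020; 2021) established convexity, monotone thresholds and the effective discount factor in the nominal model. Related monotonicity results are due to Gittins & Wang (1992) and Yu (2011). Lemma 4 adapts these inductions. The nominal value decreases in $\nu$, whereas the robust value need not, so we work with $V/\nu$ instead.

### A.2 Robust Stopping and Robust Bandits

Robust dynamic programming goes back to Iyengar (2005) and Nilim & El Ghaoui (2005). Kim & Lim (2016), Caro & Das Gupta (2022), and Cohen & Treetanthiploet (2022) define robust Gittins indices through auxiliary stopping problems. The principle behind Theorem 1(i), that monotone problems have a stochastically smallest worst-case law, appears in Riedel (2009). We know of no earlier counterpart to Theorem 1(iii)–(iv).

### A.3 Stopping Boundaries and Urns

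The expected maximum is the classical threshold in stopping problems for homogeneous random walks (Darling et al., 1972; Kaspi & Mandelbaum, 1995; Boyarchenko & Levendorskiĭ, 2007). Lemma 6(a) is an instance of this known fact. Yao (2007) gives corrected diffusion approximations for nominal normal bandits. Elton (2025) and Vecer (2026) expand the Chow–Robbins boundary by first-passage decompositions and deduce rules that are exact at almost all times. Proposition 2(b) follows this idea.

The worst-case belief process is an urn in the sense of Hill et al. (1980). Franchini (2017) shows that the large-deviation rate at speed $n$ vanishes between fixed points of such urns. His zero-cost paths contain the fraction $\theta$. Proposition 3 computes their cost at speed $n/\log n$ for the KL urn.

## B Technical Results

Positive constants $C$ and $a$ may change between occurrences. These constants, the $O(\cdot)$ terms, and the meaning of "large $\nu$" never depend on $\beta$. They may depend on $c$, $\ell$, and fixed parameters such as $B$ or $\mu^\circ$.

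### B.1 Justification of Condition (E)

Joint convexity of $D$ makes $\ell$ convex. Since $0\le\ell(\mu)\le\mu$, it is continuous on $[0,1)$. Continuity at $1$ follows from $D(q,\mu)\ge(1-q)\log\frac1{1-\mu}-\log2$.

We have $\ell(\mu)>0$ exactly when $\mu>1-e^{-\eta}$. For such $\mu<1$, the equation $D(\ell(\mu),\mu)=\eta$ holds with $\partial_qD<0$. The implicit function theorem gives smoothness, and two differentiations give (2).

For any $\ell$ satisfying (E), the function $\mu-\ell(\mu)$ is nonnegative and concave, and equals $d$ at $m$. Hence

$$\mu-\ell(\mu)\ge d\min\Big\{\frac\mu m,\frac{1-\mu}{1-m}\Big\}\ge d\,\mu(1-\mu).\tag{6}$$

Also $\mu-\ell(\mu)\le\mu$, so $h(0+)=-\infty$. Thus (5) is well defined for $0<\mu<1$.

### B.2 Auxiliary Lemmas

Fix one covariate state, and let $t$ count its observations $Y_1,Y_2,\ldots$. We use two laws for this sequence.

- Under $\mathbb P$, the outcomes are i.i.d. Bernoulli$(c)$.
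- Under $\widehat{\mathbb P}$, the belief starts at $(\mu,\nu)$, and $Y_{t+1}$ has conditional mean $\ell(\mu_t)$.

Put $z=\sigma-m\nu$, $Z_t=z+S_t$ and $r_t=\ell(\mu_t)-c$, so that $\mu_t=m+Z_t/(\nu+t)$. Iterating (3) gives

$$Q(\mu,\nu)=\max_{\tau\ge1}\widehat{\mathbb E}\sum_{t<\tau}\beta^tr_t,\qquad V(\mu,\nu)\le\sum_{t\ge0}\beta^t\,\widehat{\mathbb E}\,r_t^+.\tag{7}$$

The maximum is over stopping times. It is attained at the first $t\ge1$ with $V(\mu_t,\nu+t)=0$.

**Lemma 4 (Shape).** *The functions $V(\mu,\nu)$ and $P_{\ell(\mu)}V(\mu,\nu)$ are continuous, nondecreasing and convex in $\mu$. Moreover, $V(\mu,\nu+1)/(\nu+1)\le V(\mu,\nu)/\nu$.*

*Proof.* The iterates $V^{(n)}$ increase uniformly to $V$, and $V^{(0)}=0$ has all these properties. Suppose $U=V^{(n)}$ has the properties claimed for $V$, and let $U'=V^{(n+1)}$.

The function $P_qU(\mu,\nu)$ is nondecreasing and convex in $\mu$. It is affine in $q$, with a slope $s(\mu)\ge0$ that is nondecreasing by convexity of $U$. Therefore $F(\mu)=P_{\ell(\mu)}U(\mu,\nu)$ is continuous and nondecreasing.

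Let $\mu=\alpha x+(1-\alpha)y$ with $\alpha\in[0,1]$, and put $q=\alpha\ell(x)+(1-\alpha)\ell(y)\ge\ell(\mu)$. Then

$$\begin{aligned}F(\mu)&\le\alpha P_qU(x,\nu)+(1-\alpha)P_qU(y,\nu)\\&=\alpha F(x)+(1-\alpha)F(y)-\alpha(1-\alpha)(\ell(y)-\ell(x))(s(y)-s(x)).\end{aligned}$$

The last product is nonnegative, so $F$ is convex. Hence $U'=(\ell-c+\beta F)^+$ is continuous, nondecreasing and convex.

For the remaining claim, assume $U'(\mu,\nu+1)>0$. Let $\zeta=Y-\mu$ with $Y\sim\mathrm{Bernoulli}(\ell(\mu))$. The induction hypothesis and then convexity give

$$U\Big(\mu+\frac\zeta{\nu+2},\nu+2\Big)\le\frac{\nu+2}{\nu+1}U\Big(\mu+\frac\zeta{\nu+2},\nu+1\Big)\le U\Big(\mu+\frac\zeta{\nu+1},\nu+1\Big)+\frac{U(\mu,\nu+1)}{\nu+1}.$$

Taking expectations and using $U\le U'$ yields $U'(\mu,\nu+1)\le U'(\mu,\nu)+U'(\mu,\nu+1)/(\nu+1)$. Rearranging completes the induction. □

The next lemma supplies the decay that is usually provided by discounting.

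**Lemma 5 (Discount-free tails).**

*(a) Fix $B\ge1$. For large $\nu$ and $z\le B$, we have $\widehat{\mathbb P}(Z_t\ge-B)\le C(1+t)^{-7}$ for all $t\ge0$.*

*(b) Fix $\mu^\circ<1$. For large $\nu$ and $\mu\le\mu^\circ$, we have $V(\mu,\nu)\le C\nu$.*

*Proof.* If $\sigma=0$, then $\mu_t=0$ forever and both claims are trivial. Otherwise let $f=\nu-\sigma$. For an integer $1\le k<f$, define

$$\Psi(\sigma,f)=\prod_{j=0}^{k-1}\frac{\sigma+j}{f-1-j}.$$

A success multiplies $\Psi$ by $1+k/\sigma$, and a failure multiplies it by $1-k/f$. By (6), the expected multiplier is

$$1-\frac k\nu\cdot\frac{\mu-\ell(\mu)}{\mu(1-\mu)}\le1-\frac{kd}\nu.$$

Writing $\Psi_t$ for the value after $t$ observations, we obtain

$$\widehat{\mathbb E}\,\Psi_t\le\Psi_0\,(1+t/\nu)^{-kd}.\tag{8}$$

For (a), take $k=\lfloor dw\nu/8\rfloor$, with $\nu$ so large that $B\le dw\nu/8$. Then $k<f$. For $|y|\le B$ and $n\ge\nu$, the function $\psi(y,n)=\log\Psi(mn+y,(1-m)n-y)$ equals

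$$k\log\frac m{1-m}+\sum_{j<k}\Big[\log\Big(1+\frac{y+j}{mn}\Big)-\log\Big(1-\frac{y+j+1}{(1-m)n}\Big)\Big].$$

Both fractions inside the sum have absolute value at most $1/2$. Hence

$$|\partial_y\psi|\le\frac{2k}{wn}\le\frac14,\qquad|\partial_n\psi|\le\frac{2k(k+B)}{wn^2}\le\frac{kd}{2n}.$$

At a fixed total count, $\Psi$ increases with $\sigma$. Markov's inequality and (8) therefore give

$$\widehat{\mathbb P}(Z_t\ge-B)\le e^{\psi(B,\nu)-\psi(-B,\nu+t)}(1+t/\nu)^{-kd}\le e^{B/2}(1+t/\nu)^{-kd/2}.$$

Once $kd\ge14$, Bernoulli's inequality gives $(1+t/\nu)^{kd/14}\ge1+at$. This proves (a).

For (b), take $k=\lceil2/d\rceil$. Then $\Psi_0\le C$, while $\Psi_t\ge(m/(1-m))^k$ on $\{\mu_t\ge m\}$. By (8), $\widehat{\mathbb P}(\mu_t\ge m)\le C(1+t/\nu)^{-2}$. Sum over $t$ and use (7). □

We next study the homogeneous walk. Let $\varrho=\inf\{t\ge1:S_t\le0\}$, and put $R_\tau=\mathbb E\sum_{t<\tau}\beta^t$. Then $1\le R_\varrho\le C$. With $Z_t=z+S_t$, define

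$$\Xi_t=\frac{\ell_1}v\sum_{s<t}Z_s(Y_{s+1}-c)-t,\qquad\Lambda_t(z)=\frac{\ell_2}{2\ell_1}Z_t^2+Z_t\Xi_t.$$

For $z,z'$ in a fixed bounded set,

$$|\Xi_t|\le C(1+t)^2,\quad|\Lambda_t(z)|\le C(1+t)^3,\quad|\Lambda_t(z)-\Lambda_t(z')|\le C(1+t)^2|z-z'|.\tag{9}$$

We use the Wiener–Hopf factorization in the following form (Feller, 1971, Chapters XII and XVIII; Greenwood & Pitman, 1980). Let $T$ be independent of the walk, with $\mathbb P(T=n)=(1-\beta)\beta^n$ for $n\ge0$. Let $M=M_T$, let $G$ be the first time this maximum is attained, and put $I_t=\min_{0\le s\le t}S_s$.

- **(W1)** For $\phi$ of polynomial growth, $\mathbb E\phi(G,M)=R_\varrho^{-1}\,\mathbb E\sum_{t<\varrho}\beta^t\phi(t,S_t)$.
- **(W2)** The pair $(G,M)$ is compound Poisson, with Lévy measure $n^{-1}\beta^n\mathbb P(S_n\in dy)$ on $\{n\ge1,\ y>0\}$. Thus the first three cumulants of $M$ are $K_1,K_2,K_3$, and $\mathrm{Cov}(G,M)=L$.
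- **(W3)** The variable $S_T-M$ is independent of $M$ and has the law of $I_T$.

**Lemma 6 (Ladder identities).**

*(a) For every stopping time $\tau$, we have $\mathbb E\sum_{t<\tau}\beta^t(S_t-\kappa_0)\le0$. Equality holds for $\tau=\varrho$.*

*(b) Let $0<\varepsilon\le1$. If a stopping time $\tau$ satisfies $S_t>-\varepsilon$ for all $t<\tau$ and $S_\tau\le\varepsilon$, then*

$$\Big|\mathbb E\sum_{t<\tau}\beta^t\big(\Lambda_t(-\kappa_0)-\kappa_1\big)\Big|\le C\varepsilon.$$

*Proof.* Call the time interval $[s,\inf\{t>s:S_t\le S_s\})$ the *excursion* from $s$. Excursions are almost surely finite because the drift is negative.

(a) The equality follows from (W1) and (W2). Define

$$W(y)=\mathbb E\sum_{t\ge0}\beta^t(y+I_t)^+,\qquad\tau_y=\inf\{t\ge0:y+S_t\le0\}.$$

The interval $[0,\tau_y)$ is a union of consecutive excursions, and $I_t$ is constant on each. By the equality and the strong Markov property, each excursion contributes zero in expectation to $\sum_t\beta^t(S_t-I_t-\kappa_0)$. Therefore

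$$W(y)=\mathbb E\sum_{t<\tau_y}\beta^t(y+S_t-\kappa_0).\tag{10}$$

We claim that $W(y)\ge y-\kappa_0+\beta\,\mathbb EW(y+S_1)$ for all $y$. For $y>0$, equality follows from (10). For $y=0$, both sides vanish by the equality for $\varrho$. For $y<0$, the left side is zero and the right side is nondecreasing in $y$.

Thus $\sum_{s<t}\beta^s(S_s-\kappa_0)+\beta^tW(S_t)$ is a supermartingale starting at zero, and it is bounded for fixed $\beta<1$. Since $W\ge0$, optional stopping proves (a).

(b) Take $Z_t=S_t-\kappa_0$, and write $\langle F_t\rangle=R_\varrho^{-1}\mathbb E\sum_{t<\varrho}\beta^tF_t$. We first show that $\langle\Lambda_t(-\kappa_0)\rangle=\kappa_1$. By (W1) and (W2),

$$\langle Z_t\rangle=0,\qquad\langle Z_t^2\rangle=\langle Z_tS_t\rangle=K_2,\qquad\langle Z_t^3\rangle=K_3,\qquad\langle tZ_t\rangle=L.$$

For binary $Y$, we have $(Y-m)^2=(1-2m)(Y-m)+w$. Telescoping $Z_t^2$ therefore gives

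$$\sum_{s<t}Z_s(Y_{s+1}-c)=\tfrac12\big[Z_t^2-\kappa_0^2-(1-2m)S_t-wt\big]+d\sum_{s<t}Z_s.$$

On $\{s<\varrho\}$, the conditional expectation of $\sum_{s<t<\varrho}\beta^{t-s}Z_t$ given the first $s$ outcomes is $W(S_s)-Z_s$. This follows from (10) if $s\ge1$, and from (a) if $s=0$. Hence

$$\Big\langle Z_t\sum_{s<t}Z_s\Big\rangle=\mathbb E[(M-\kappa_0)W(M)]-K_2=\frac{\mathbb E[(M-\kappa_0)S_T^+]}{1-\beta}-K_2=J-K_2,$$

where the second equality uses (W3). Combining these formulas,

$$\langle\Lambda_t(-\kappa_0)\rangle=\frac{\ell_2}{2\ell_1}K_2-L+\frac{\ell_1}{2v}\big[K_3-(1-2m)K_2-wL+2d(J-K_2)\big]=\kappa_1.\tag{11}$$

Now consider an excursion from a time $s$ with $|S_s|\le\varepsilon$. With primes denoting the walk restarted at $s$,

$$\Lambda_{s+u}(-\kappa_0)=\Lambda'_u(S_s-\kappa_0)+\Xi_s\,(S_s-\kappa_0+S'_u).$$

Apply (9), (11) and (a), using the exponential tail of $\varrho$. The conditional expected sum of $\beta^t(\Lambda_t(-\kappa_0)-\kappa_1)$ over this excursion is

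$$\beta^s\big(O(\varepsilon)+R_\varrho\,\Xi_sS_s\big)=O\big(\varepsilon(1+s)^2\big).$$

Let $\tau'=\inf\{t:S_t\le-\varepsilon\}\ge\tau$. Each of $[0,\tau')$ and $[\tau,\tau')$ is a union of consecutive excursions. Their starting times are stopping times at which $|S_s|\le\varepsilon$. In either decomposition, a given $s$ starts an excursion with probability at most $\mathbb P(S_s>-1)\le Ce^{-as}$. The expected sum over each interval is therefore $O(\varepsilon)$. Subtracting the two sums proves (b). □

**Lemma 7 (Expansion of the reward).** *Fix $B\ge1$. Let $z\in[-B,0]$, and let $\tau$ be a stopping time with $Z_t\ge-B$ for all $t<\tau$. For large $\nu$, uniformly in $z$ and $\tau$,*

$$\frac\nu{\ell_1}\widehat{\mathbb E}\sum_{t<\tau}\beta^tr_t=\mathbb E\sum_{t<\tau}\beta^t\Big(Z_t+\frac{\Lambda_t(z)}\nu\Big)+O(\nu^{-2}).$$

*Proof.* By Lemma 5(a), the terms with $t>\sqrt\nu$ contribute $O(\nu^{-2})$ to the left side. The same holds on the right, since $\mathbb P(t<\tau)\le\mathbb P(S_t\ge-B)\le Ce^{-at}$.

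For $t\le\sqrt\nu$, we have $|Z_t|\le B+t$. Taylor's formula gives

$$\frac\nu{\ell_1}r_t=Z_t+\frac1\nu\Big(\frac{\ell_2}{2\ell_1}Z_t^2-tZ_t\Big)+O\big((1+t)^3\nu^{-2}\big).$$

In particular, $\sum_{s<t}|r_s|\le C(1+t)^2/\nu$, which is bounded. The density of $\widehat{\mathbb P}$ with respect to $\mathbb P$ on the first $t$ outcomes is therefore

$$\prod_{s<t}\Big(1+\frac{r_s(Y_{s+1}-c)}v\Big)=1+\frac{\ell_1}{v\nu}\sum_{s<t}Z_s(Y_{s+1}-c)+O\big((1+t)^4\nu^{-2}\big).$$

The product of the two expansions is $Z_t+\Lambda_t(z)/\nu+O((1+t)^5\nu^{-2})$. Multiply by $\beta^t\mathbf 1\{t<\tau\}$, take $\mathbb P$-expectations, and sum. □

**Lemma 8 (Concentration of the belief).** *Fix $A>0$ and $\mu^\circ<1$. Let $0<\mu\le\mu^\circ$, $\nu\ge1$ and $\Delta_t=\mu_t-\bar\mu_t$. Then, for all $y\ge0$,*

$$\widehat{\mathbb P}\Big(\max_{t\le A\nu}|\Delta_t|\ge y\Big)\le Ce^{-a\nu y^2}.$$

*Proof.* Differentiating (5) gives $\frac d{dt}[(\nu+t)\bar\mu_t]=\ell(\bar\mu_t)$. Since $\ell(\bar\mu_t)$ is monotone with values in $[0,1]$, its sum and its integral differ by at most one. Hence

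$$(\nu+t)\Delta_t=N_t+\sum_{s<t}\big(\ell(\mu_s)-\ell(\bar\mu_s)\big)+e_t,\qquad|e_t|\le1,\tag{12}$$

where $N_t=\sum_{s<t}(Y_{s+1}-\ell(\mu_s))$ is a martingale. Convexity gives $|\ell(\mu_s)-\ell(\bar\mu_s)|\le|\Delta_s|/(1-\mu^\circ)$. By Gronwall's inequality, $\max_{t\le A\nu}|\Delta_t|\le C(1+\max_{t\le A\nu}|N_t|)/\nu$. The maximal Azuma–Hoeffding inequality finishes the proof. □

### B.3 Proof of Theorem 1

**Part (i).** Here $t$ is calendar time. For bounded functions $U_x$, put $\mathbf U_t=\gamma^{-1}\sum_x\bar\gamma(x)U_x(\mu_t(x),\nu_t(x))$. Given the history $\mathcal H_t$ before the arrival, let $\pi_x$ and $q_x$ be the acceptance and success probabilities for covariate $x$. The identity $(1-\gamma)\bar\gamma(x)/\gamma=p_0(x)(1-\bar\gamma(x))$ gives

$$\begin{aligned}&\mathbb E\big[A_t(Y_t-c)+\gamma\mathbf U_{t+1}-\mathbf U_t\mid\mathcal H_t\big]\\&\quad=\sum_xp_0(x)\Big\{\pi_x\big[q_x-c+\bar\gamma(x)P_{q_x}U_x-U_x\big]-(1-\pi_x)(1-\bar\gamma(x))U_x\Big\}.\end{aligned}\tag{13}$$

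Take $U_x=V_x$. If $q_x=\ell(\mu_t(x))$, then (13) is nonpositive for every policy, by (3). Under $\Pi^*$, it is nonnegative for every adversary, because $P_qV_x$ is nondecreasing in $q$ by Lemma 4. Multiplying by $\gamma^t$ and summing gives both saddle-point inequalities, with value $\mathbf U_0$.

**Part (ii).** By Lemma 4, $Q(\cdot,\nu)$ is continuous, nondecreasing and convex. Also $Q(0,\nu)=-c$ and $Q(m,\nu)\ge0$. It therefore has a unique zero, which lies in $(0,m]$. Write this zero as $m-b_\nu/\nu$. The last claim of Lemma 4 shows that it cannot decrease from $\nu$ to $\nu+1$.

**Part (iii).** Since $0\le b_\nu\le\nu$ and $\kappa_0,\kappa_1$ are uniformly bounded, it suffices to treat large $\nu$. Write $Q[z]=Q(m+z/\nu,\nu)$.

*Step 1: $b_\nu$ is bounded.* Convexity gives $r_t^+\le Z_t^+/((1-m)\nu)$. Starting from $z=2$, (7) and Lemma 5(a) yield

$$Q[2]\le\frac C\nu\sum_{t\ge0}(2+t)(1+t)^{-7}\le\frac C\nu.\tag{14}$$

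Since $Q[1]\ge0$, convexity then gives

$$0\le Q[z]-Q[z']\le C(z-z')/\nu\qquad(z'\le z\le1).\tag{15}$$

The continuation term in (3) is nondecreasing in $\mu$, and $Q[-b_\nu]=0$. Thus $c-\ell(m-b_\nu/\nu)\le Q[0]\le C/\nu$. As $\ell$ is nondecreasing and $\ell_1>0$, we conclude that $b_\nu\le B$ for some constant $B\ge1$.

*Step 2: the leading term.* Start from $z=-b_\nu$, and put

$$\Phi(\tau)=\frac\nu{\ell_1}\widehat{\mathbb E}\sum_{t<\tau}\beta^tr_t,\qquad\tau^*=\inf\{t\ge1:S_t\le b_\nu-b_{\nu+t}\}.$$

By (7), $\Phi(\tau^*)=0\ge\Phi(\varrho)$. Both stopping times satisfy the hypothesis of Lemma 7. For $\tau\in\{\tau^*,\varrho\}$, that lemma gives

$$\Phi(\tau)=\mathbb E\sum_{t<\tau}\beta^t(S_t-\kappa_0)+R_\tau(\kappa_0-b_\nu)+\frac1\nu\mathbb E\sum_{t<\tau}\beta^t\Lambda_t(-b_\nu)+O(\nu^{-2}).\tag{16}$$

Here $R_\tau\ge1$, and the third term is $O(1/\nu)$ by (9). By Lemma 6(a), the choice $\tau=\tau^*$ gives $b_\nu\le\kappa_0+C/\nu$. The choice $\tau=\varrho$ gives $b_\nu\ge\kappa_0-C/\nu$.

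*Step 3: the correction.* Step 2 implies $|b_\nu-b_{\nu+t}|\le\varepsilon:=2C/\nu$ for every $t\ge0$. Both $\tau^*$ and $\varrho$ therefore satisfy the hypothesis of Lemma 6(b). That lemma and (9) give

$$\mathbb E\sum_{t<\tau}\beta^t\Lambda_t(-b_\nu)=R_\tau\kappa_1+O(1/\nu).$$

Equation (16) becomes

$$\Phi(\tau)=\mathbb E\sum_{t<\tau}\beta^t(S_t-\kappa_0)+R_\tau\Big(\kappa_0+\frac{\kappa_1}\nu-b_\nu\Big)+O(\nu^{-2}).$$

For $\tau^*$, the left side is zero and the first term is nonpositive. Hence $b_\nu\le\kappa_0+\kappa_1/\nu+C\nu^{-2}$. For $\varrho$, the left side is nonpositive and the first term is zero. Hence $b_\nu\ge\kappa_0+\kappa_1/\nu-C\nu^{-2}$.

**Part (iv).** If $\mu\le m$, the sum in (iv) vanishes and $V\le C/\nu$ by (14). Suppose $m<\mu\le\mu^\circ$. Fix $m'<m$ with $\ell(m')>0$, and set

$$t_*=\nu(e^{h(\mu)}-1),\qquad n=\lfloor\nu(e^{h(\mu)-h(m')}-1)\rfloor,\qquad\bar r_t=\ell(\bar\mu_t)-c.$$

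For large $\nu$, we have $t_*<n\le A\nu$ with $A$ constant. Also $\bar\mu_{t_*}=m$ and $\bar\mu_n=m'+O(1/\nu)$.

Let $\Delta^*=\max_{t\le n}|\Delta_t|$. Lemma 8 gives $\widehat{\mathbb E}[(\Delta^*)^2]\le C/\nu$. For $x\in[m',\mu^\circ]$ and $y\in[0,1]$, condition (E) gives $|\ell(y)-\ell(x)-\ell'(x)(y-x)|\le C(y-x)^2$. Thus $|\widehat{\mathbb E}r_t-\bar r_t|\le C|\widehat{\mathbb E}\Delta_t|+C/\nu$. Taking expectations in (12) and applying Gronwall's inequality, we obtain

$$|\widehat{\mathbb E}r_t-\bar r_t|\le C/\nu\qquad(t\le n).\tag{17}$$

Accepting exactly at the times $t<t_*$ now shows that $V\ge\sum_t\beta^t\bar r_t^+-C$.

For the upper bound, iterating (3) gives

$$V(\mu,\nu)\le\sum_{t<n}\beta^t\,\widehat{\mathbb E}r_t^++\widehat{\mathbb E}V(\mu_n,\nu+n).$$

On $\{\mu_n\le m\}$, the last value is $O(1/\nu)$. The complement has probability at most $Ce^{-a\nu}$ by Lemma 8. There the value is $O(\nu)$ by Lemma 5(b), because $1-\mu_n\ge(1-\mu^\circ)/(1+A)$. The last expectation is therefore bounded.

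Since $|r_t|\le C|\mu_t-m|$, considering the two signs of $\bar\mu_t-m$ gives

$$r_t^+\le r_t\mathbf 1\{t<t_*\}+C\big(\Delta^*-|\bar\mu_t-m|\big)^+.$$

For $t\le n$, we have $|\bar\mu_t-m|\ge a|t-t_*|/\nu$. The last terms thus sum to at most $C\Delta^*(1+2\nu\Delta^*/a)$, which has bounded expectation. Together with (17), this proves the upper bound.

Finally, $V$ is nondecreasing in $\beta$, and $\sum_t\bar r_t^+$ differs by at most one from

$$\int_0^{t_*}\bar r_t\,dt=(\nu+t_*)(m-c)-\nu(\mu-c).$$

This gives the stated limit. □

### B.4 Proof of the Policy Guarantee

We prove Proposition 2.

**(a)** Fix $x$, and consider only counts $\nu\ge\nu_0=\nu_0(x)$, with $\nu_0$ large. Wherever the policies disagree, Theorem 1(iii) gives $|z+b_\nu|\le C\nu^{-2}$. At such states $z\le1$, and $|z|\le B$ after enlarging $B$. By (15), also $|Q|\le\varepsilon:=C\nu_0^{-3}$.

Let $\Gamma(\mu,\nu)=\widehat{\mathbb E}\sum_{t\ge0}\mathbf 1\{|Z_t|\le B\}$. Applying Lemma 5(a) at the first entrance to $[-B,B]$ shows that $\Gamma$ is bounded by a constant $H$. Moreover, $\Gamma=\mathbf 1\{|z|\le B\}+P_{\ell(\mu)}\Gamma$. Take $\nu_0$ so large that $\varepsilon H\le1$, and define

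$$U=V-\varepsilon(1+\Gamma).$$

Where $\widetilde\Pi$ rejects, $V\le\varepsilon$, so $U\le0$. Where it accepts, $Q\ge V-\varepsilon\mathbf 1\{|z|\le B\}$. At an accepting state, every $q\ge\ell=\ell(\mu)$ therefore satisfies

$$q-c+\beta P_qU\ge Q+(q-\ell)-\varepsilon\big(1+P_\ell\Gamma+H(q-\ell)\big)\ge U.$$

With these functions $U_x$, expression (13) is nonnegative under $\widetilde\Pi$ for every adversary. Hence $\mathcal V^{\widetilde\Pi}\ge\mathbf U_0$, which proves (a).

**(b)** The map $m\mapsto\eta=D(c,m)$ is a diffeomorphism from $(c,1)$ onto $(0,\infty)$. It suffices to consider one $x$ and almost every $m$ in a compact interval $\mathcal I\subset(c,1)$.

The variables $S_n^+$ and $M_n$ are bounded by $n$ and are $n$-Lipschitz in $m$. Outside an event of exponentially small probability, $S_n^+$ vanishes for all $m\in\mathcal I$. By (2) and (4), $\kappa_0$ and $\kappa_1$ are therefore Lipschitz on $\mathcal I$. For large $\nu$, all difference quotients of

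$$\varphi_\nu(m)=m\nu-\kappa_0-\kappa_1/\nu-\sigma_0(x)$$

lie in $[\nu/2,2\nu]$. Consequently, the set $\{m\in\mathcal I:\operatorname{dist}(\varphi_\nu(m),\mathbb Z)\le\nu^{-3/2}\}$ has measure $O(\nu^{-3/2})$.

These measures are summable over $\nu\in\nu_0(x)+\mathbb N$. By the Borel–Cantelli lemma, almost every $m$ lies in only finitely many of the sets. Reachable success counts belong to $\sigma_0(x)+\mathbb Z$. By Theorem 1(iii), a disagreement at count $\nu$ thus requires $\operatorname{dist}(\varphi_\nu(m),\mathbb Z)\le C(m)\nu^{-2}$. This happens at only finitely many counts, and each count has finitely many reachable states. □

### B.5 Proof of the Truncation Guarantee

We prove Proposition 3. For $0<y<e^{-\eta}$, let $g=g(y)=1-\ell(1-y)\in(y,1)$. Then

$$\eta=D(g,y)=g\log\frac1y+g\log g+(1-g)\log\frac{1-g}{1-y}.$$

The last two terms are nonpositive and vanish as $y\downarrow0$. Hence

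$$g(y)\ge\frac\eta{\log(1/y)},\qquad g(y)\sim\frac\eta{\log(1/y)}\quad(y\downarrow0).\tag{18}$$

In particular, $1/(g(y)-y)$ is integrable at zero, so $h(1)<\infty$.

We always have $0\le V-V^{(j+1)}\le\beta P_{\ell(\mu)}(V-V^{(j)})$. The second inequality is an equality when $\mu>m$, since both recursions then accept. Iterating and using (7),

$$\widehat{\mathbb E}\big[r_n;\ \mu_t>m\text{ for all }t\le n\big]\le\beta^{-n}\big(V-V^{(n)}\big)(\mu,\nu)\le\sum_{t\ge n}\widehat{\mathbb P}(\mu_t>m).\tag{19}$$

Neither outer expression involves $\beta$. Put $f=(1-\mu)\nu>0$.

**Upper bound.** Fix $\varepsilon\in(0,1)$. Choose $0<\delta<e^{-\eta}/2$ with $\delta+\delta\log(e/\delta)/(\varepsilon\eta)<\varepsilon$. For a large integer $k$, put $N=\nu+k$ and $j_*=\lceil\delta N\rceil$.

If $\mu_k>1-\delta$, then fewer than $j_*$ failures occur in the first $k$ steps. During those steps, after $j<j_*$ failures, (18) bounds the failure probability below by

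$$g_j=\frac{\eta}{\log(N/(f+j))}.$$

The waiting times between failures are thus dominated by independent variables $1+E_j/g_j$, where the $E_j$ are standard exponential.

Apply the Chernoff bound with parameter $s=(1-\varepsilon)g_0$. Since $g_j\ge g_0$ and $-\log(1-u)\le u/\varepsilon$ for $0\le u\le1-\varepsilon$,

$$\widehat{\mathbb P}(\mu_k>1-\delta)\le\exp\Big(-s\Big[k-j_*-\frac1\varepsilon\sum_{j<j_*}\frac1{g_j}\Big]\Big).$$

Here $\sum_{j<j_*}1/g_j\sim k\delta\log(e/\delta)/\eta$. By the choice of $\delta$, the probability is at most $\exp(-(1-\varepsilon)^3\eta k/\log k)$ for large $k$.

Now fix $0<\alpha<\theta$ and take $k=\lfloor\alpha n\rfloor$. Restart the path (5) at time $k$. At time $n$, its $h$-value is at most $h(1)+\log\alpha+o(1)$, which is negative and bounded away from zero. On $\{\mu_k\le1-\delta\}$, Lemma 8 therefore bounds the conditional probability of $\mu_n>m$ by $Ce^{-an}$. Letting $\varepsilon\downarrow0$ and $\alpha\uparrow\theta$ gives

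$$\widehat{\mathbb P}(\mu_n>m)\le\exp\big(-(\eta\theta-o(1))\,n/\log n\big).$$

The tail sum in (19) satisfies a bound of the same form.

**Lower bound.** Fix $\alpha\in(\theta,1)$ and $k=\lceil\alpha n\rceil$. Choose $\mu^\circ<1$ with $h(\mu^\circ)+\log\alpha>0$. By (18), the first $k$ outcomes are all successes with probability

$$\prod_{t<k}\ell\Big(1-\frac f{\nu+t}\Big)=\exp\big(-(\eta+o(1))\,k/\log k\big).$$

On this event the mean stays above $m$, and $\mu_k\ge\mu^\circ$ for large $n$.

From time $k$, couple the process with one that has the same count and mean $\mu^\circ$, using common uniform variables. Monotonicity of $\ell$ preserves their order. The deterministic path of the lower process stays a fixed distance above $m$ through time $n$. By Lemma 8, the lower process does so too, with probability tending to one.

The left side of (19) is therefore at least $\exp(-(\eta\alpha+o(1))n/\log n)$. Letting $\alpha\downarrow\theta$ completes the proof. □
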